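# An Intrinsic Representation Theorem for Removal-Based Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Many explanation methods remove features from a model and aggregate the resulting changes. Gevaert and Saeys showed that every method of this form is a value or interaction index of a cooperative game. Their theorem takes the removal operators as given. It does not say how to recognize such a method, or whether the method determines its game. In this work, we prove a representation theorem that does not assume removal. We introduce one functional axiom, *Contrastive Locality*, and show that an attribution method satisfies it if and only if it is a sum of imputation terms, one for each subset of features. Neither linearity nor continuity is required. The terms are unique and are given by a finite formula in the explanations. For bounded linear methods, the expansion is an isometry. We then show that, for the usual values and interaction indices, marginal removal is necessary as well as sufficient for the Functional Null axiom. Finally, we characterize Shapley methods and a generalization of random-order methods by axioms that mention no game, baseline or reference distribution.

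## 1. Introduction

A large number of attribution methods are available for explaining black box models, and they often disagree. Game-theoretic axioms were expected to settle the choice between them. However, these axioms apply only after the model has been turned into a cooperative game, and different games give different explanations (Sundararajan and Najmi, 2020).

Gevaert and Saeys (2024) organize these choices using *removal-based attribution methods* (RBAMs), which are specified by a behaviour mapping, removal operators and aggregation coefficients. Their main result, the RBAM Representation Theorem, expresses every RBAM as a linear index of a constant-shifted game built from an additive decomposition of the model. The theorem starts from a formula for the method, which leaves three questions open. Which observable property makes a method removal-based? Is the game a property of the method, or only of the formula? Which removal operators are compatible with a required behaviour?

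We answer these questions for removal by *imputation*, in which the retained features keep their values. This includes baseline, marginal, conditional and causal removal, and nonlinear variants such as quantiles. Some restriction of this kind is unavoidable: with unrestricted removal operators and behaviour mappings, every attribution method on the usual model spaces is a RBAM (Proposition 2).

The observable property is the following. Suppose that we change feature $i$ of the explained point from $a$ to $b$. Then the change in the explanation should depend only on how the model behaves when feature $i$ equals $a$ or $b$. Our main result, Theorem 6, shows that this property is equivalent to the existence of an expansion into imputation terms, and that the expansion is unique. Table 1 compares the results.

| | Gevaert and Saeys (2024) | This work |
|---|---|---|
| Hypothesis | Removal operators and coefficients are given | One axiom on the explanations |
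| Representation | Exists | Exists if and only if the axiom holds |
| Uniqueness | Fails in general | Holds, with an inversion formula |
| Functional Null | Sufficient conditions | Necessary and sufficient conditions |
| Taxonomy | By axioms on a given game | By axioms on the model |

*Table 1: The two representation theorems and their consequences.*

This result has several consequences. First, the coefficients and the game of an imputation-based method can be recovered from its explanations, and for linear methods the recovery is stable with constant one. Second, a method such as SHAP ignores unused features only if it removes features marginally with respect to one fixed reference. Finally, Shapley and random-order methods can be characterized without choosing a game in advance.

Section 2 discusses related work and Section 3 fixes notation. Section 4 introduces imputation schemes and the functional axioms. Section 5 contains the results, and Section 6 discusses their limits. Proofs that do not appear in the main text are in Appendix A.

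## 2. Related Work

Covert et al. (2021) identified feature removal as a principle shared by many explanation methods. Bordt and von Luxburg (2023) and Hiabu et al. (2023) connected Shapley-based explanations to additive decompositions. Gevaert and Saeys (2024) and Fumagalli et al. (2025) extended this connection to broad classes of values and interaction indices. In these frameworks the game or decomposition is an input, and the recent taxonomy of Sarpong and Commey (2026) also treats it as a choice that the axioms leave open. We derive it from the method.

Other work states axioms directly in terms of the model. Friedman and Moulin (1999), Sundararajan and Najmi (2020) and Christiansen (2023) characterize the Shapley method for one prescribed baseline, assuming additivity or linearity. Taimeskhanov and Garreau (2025) represent continuous linear methods by one signed measure for each feature and input point. We prescribe no baseline, and our main theorem applies to nonlinear methods. It is known that marginal SHAP ignores unused features and that conditional SHAP need not (Janzing et al., 2020; Sundararajan and Najmi, 2020). We are not aware of an earlier converse that covers all imputation schemes.

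Several of our tools have earlier counterparts. Our two locality axioms are modelled on marginality (Young, 1985) and differential marginality (Casajus, 2011). Our Reciprocity axiom is the potential game condition of Monderer and Shapley (1996). Ui (2000) showed that this condition characterizes payoffs that are Shapley values of games whose worth at $U$ depends only on the strategies in $U$. Applied to one model at a time, his theorem yields a game, but this game is not unique and need not arise from imputation. The proof of Theorem 13 adapts the Markov chain construction of Weber (1988).

Our coordinatewise splitting of attribution methods follows the pattern that Kuo et al. (2010) use for functions. When the terms of the expansion are linear and have densities, their sum is a partial integral operator, and norm formulas like that of Theorem 7 are known for such operators (Appell et al., 2000). Lin et al. (2023) give upper bounds on the sensitivity of removal-based attributions.

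## 3. Notation

Let $[d]=\{1,\dots,d\}$ and $\mathcal X=\prod_{i\in[d]}\mathcal X_i$, where each $\mathcal X_i$ is a set with at least three elements. We write $\overline U=[d]\setminus U$ and abbreviate $\{i\}$ to $i$. The point $(a,x_{-i})$ is $x$ with coordinate $i$ replaced by $a$. A *compact box* is a product of compact intervals of positive length.

We define *slices*, *frozen models* and *mixed differences* by
$$H_U(x)=\{z\in\mathcal X: z_U=x_U\},\qquad H_i(a)=\{z\in\mathcal X:z_i=a\},$$
$$f[x_U](z)=f(x_U,z_{\overline U}),\qquad D^b_Vh(x)=\sum_{W\subseteq V}(-1)^{|W|}h(b_W,x_{\overline W}).$$
Here $b\in\mathcal X$. The operator $D^b_V$ is the product of the commuting operators $D^b_j$, $j\in V$. It annihilates every function that is independent of some variable in $V$.

**Definition 1 (Admissible Space).** A linear space $\mathcal F$ of real functions on $\mathcal X$ that contains the constants is **admissible** if:

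- (A1) $f[x_U]\in\mathcal F$ for all $f\in\mathcal F$, $x\in\mathcal X$ and $U\subseteq[d]$.
- (A2) For all $f\in\mathcal F$, $i\in[d]$ and distinct $a,b\in\mathcal X_i$, some $g\in\mathcal F$ equals $f$ on $H_i(a)$, vanishes on $H_i(b)$, and vanishes wherever $f$ vanishes.

We assume throughout that $\mathcal F$ is admissible. Polynomials, $C^k$ functions, bounded Borel functions and tree ensembles on a hyperrectangle form admissible spaces, since we can multiply $f$ by a function of $z_i$. So do ReLU networks on a compact box: clip $f(z)$ to the range $\pm\|f\|_\infty|z_i-b|/|a-b|$.

An *operator* is any map $A:\mathcal F\to\mathbb R^{\mathcal X}$, not necessarily linear. It is *centered* if $A(0)=0$. The identity operator is $I$. A functional $\lambda:\mathcal F\to\mathbb R$ is *carried by* $H\subseteq\mathcal X$ if $\lambda(f)=\lambda(g)$ whenever $f=g$ on $H$.

## 4. Removal-Based Attribution

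An *attribution method* $m$ is a family of operators $m_S$, $\emptyset\ne S\subseteq[d]$, where $m_S(f)(x)$ is the attribution to $S$ at $x$. It is a *feature attribution method* if $m_S=0$ for $|S|>1$.

We recall the definitions of Gevaert and Saeys (2024), indexing by the retained features. Our $Q_U$ and $c^S_U$ are their $P_{\overline U}$ and $\alpha^S_{\overline U}$. *Removal operators* are operators $Q_U$ such that $Q_{[d]}=I$ and $Q_U(f)(x)$ depends on $x$ only through $x_U$. A RBAM with behaviour mapping $\Phi$ has the form
$$m_S(f)=\sum_{U\subseteq[d]}c^S_U\,\Phi(Q_U(f)).$$
It is *simple* if $\Phi$ is the identity. Unlike those authors, we allow the outputs of operators to lie outside $\mathcal F$. Their representation theorem states that
$$m_S(f)(x)=\sum_Uc^S_U\big[v(f,x)(U)+\Phi(Q_\emptyset(f))(x)\big],$$
where $v(f,x)(U)=\Phi(Q_U(f))(x)-\Phi(Q_\emptyset(f))(x)$ is the *pointwise cooperative game*. The corresponding additive decomposition has the terms $\sum_{V\subseteq U}(-1)^{|U|-|V|}Q_V(f)$.

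In full generality, this form places no restriction on the method.

**Proposition 2.** *If $\mathcal F$ has the cardinality of the continuum, then every attribution method with values in $\mathcal F$ is a RBAM.*

**Proof.** Assign distinct real numbers $\gamma(S,f)$ to the pairs with $S\neq\emptyset$ and $f\in\mathcal F$. Let $Q_{\overline S}(f)$ be the constant function $\gamma(S,f)$. Let $\Phi$ send this constant to $m_S(f)$, and all other functions to $0$. Take $c^S_U=1$ if $U=\overline S$ and $c^S_U=0$ otherwise. ∎

Even for simple linear RBAMs, the game is not determined by the method. For $d=2$, the Shapley value involves $Q_1$ and $Q_2$ only through $Q_1-Q_2$. Adding $f(y)-f(y')$ to both, for fixed points $y\neq y'$, changes the game and leaves the method unchanged.

### 4.1 Imputation Schemes

Both constructions above evaluate the model at points where the retained features have been changed. The next definition excludes this.

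**Definition 3 (Imputation Scheme).** An operator $R$ is a **$U$-operator** if $R(f)(x)=R(g)(y)$ whenever $x_U=y_U$ and $f=g$ on $H_U(x)$. An **imputation scheme** is a family of $U$-operators $Q_U$, $U\subseteq[d]$, with $Q_{[d]}=I$. The scheme is **centered** if $Q_U(0)=0$ for all $U$, and **normalized** if also $Q_U(1)=1$. It is **marginal** with reference functional $\rho:\mathcal F\to\mathbb R$ if
$$Q_U(f)(x)=\rho(f[x_U]).$$

If $\rho$ is the expectation under a distribution $\mu$, a marginal scheme is the usual marginal removal, and a point mass gives baseline removal. Conditional removal, with a fixed version of the conditional distributions, also consists of $U$-operators. So do interventional removal and the density-weighted operators listed by Gevaert and Saeys. Path-dependent tree removal is outside our scope, because it depends on the tree and not only on the function it computes.

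### 4.2 Functional Axioms

Following Gevaert and Saeys, we call an axiom *functional* if it refers to the model instead of a game.

**Definition 4 (Contrastive Locality).** An operator $A$ is **contrastively local in $i$** if, for all $x\in\mathcal X$ and $a,b\in\mathcal X_i$, the functional
$$f\mapsto A(f)(a,x_{-i})-A(f)(b,x_{-i})$$
is carried by $H_i(a)\cup H_i(b)$. It is **contrastively local** if this holds for every $i$. A method is contrastively local if every $m_S$ is.

For example, consider two loan applicants who differ only in age, one being 30 and the other 40. Modifying the model at other ages may change both explanations. The axiom says that it cannot change their difference.

We use five further axioms. The first is due to Gevaert and Saeys, and the other four concern feature attribution methods.

**Definition 5 (Further Functional Axioms).**

- **Functional Null:** if $f$ is independent of variable $i$, then $m_S(f)=0$ for all $S\ni i$.
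- **Functional Efficiency:** $f-\sum_im_i(f)$ is a constant function, with value denoted by $\rho(f)$.
- **Functional Monotonicity:** if $f[x_i]\ge f$ everywhere, then $m_i(f)(x)\ge0$.
- **Comparative Locality:** for $i\ne j$, the functional $f\mapsto m_i(f)(x)-m_j(f)(x)$ is carried by $H_i(x_i)\cup H_j(x_j)$.
- **Reciprocity:** for $i\ne j$ and all $b$ and $f$, we have $D^b_{\{i,j\}}m_i(f)=D^b_{\{i,j\}}m_j(f)$.

Monotonicity says that a feature value that is optimal in every context is not blamed. Comparative Locality says that inputs containing neither of two feature values are irrelevant to their comparison. Reciprocity says that the interaction between two variables is the same in both of their attributions.

## 5. An Intrinsic Framework

We first state the representation theorem. We then study its stability, derive exact conditions for Functional Null, and build a taxonomy from functional axioms.

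### 5.1 Intrinsic Representation Theorem

**Theorem 6 (Intrinsic Representation Theorem).** *Let $m$ be any attribution method.*

*(a) The method is contrastively local if and only if there are centered $U$-operators $R^S_U$ such that, for all $S$ and $f$,*
$$m_S(f)=m_S(0)+\sum_{U\subseteq[d]}R^S_U(f).\tag{1}$$

*(b) These operators, called the components of $m$, are unique. Given $f$ and $x$, choose $b$ with $b_j\neq x_j$ for all $j$. For each $V\subseteq[d]$ there is a $g_V\in\mathcal F$ that equals $f$ on $H_V(x)$ and vanishes on $\bigcup_{j\in V}H_j(b_j)$. For any such choice,*
$$R^S_U(f)(x)=\sum_{V\supseteq U}(-1)^{|V|-|U|}\,D^b_V\big(m_S(g_V)-m_S(0)\big)(x).\tag{2}$$

*(c) The method is a simple RBAM with a normalized imputation scheme if and only if it is contrastively local, every $m_S$ is centered, and the following hold:*

1. *each $R^S_U(1)$ is a constant $c^S_U$, and $R^S_{[d]}=c^S_{[d]}I$;*
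2. *$R^S_U=0$ whenever $c^S_U=0$;*
3. *for each $U$, the operator $R^S_U/c^S_U$ is the same for all $S$ with $c^S_U\neq0$.*

*Every such representation has coefficients $c^S_U$, and has $Q_U=R^S_U/c^S_U$ whenever $c^S_U\ne0$.*

Part (a) covers every global RBAM, since its attributions do not depend on $x$. It also covers every RBAM with an imputation scheme and a pointwise behaviour mapping $\Phi(f)=\psi\circ f$, since $\psi\circ Q_U$ is again a $U$-operator. Examples of $\psi$ are link functions and the loss for a fixed label.

In the setting of part (c), suppose that every subset has a nonzero coefficient for some $S$. Then the coefficients, the decomposition and the pointwise game are all determined by the method. Formula (2) recovers all components at $(f,x)$ from at most $3^d$ explanations.

The assumption of three values per feature cannot be dropped. On $\mathcal X=\{0,1\}$ every operator is contrastively local, but $A(f)(x)=xf(0)f(1)$ has no expansion (1).

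### 5.2 Stability of the Representation

Let $\mathcal X$ be a compact box and $\mathcal F=C(\mathcal X)$ with the supremum norm. We call an operator *regular* if it is a bounded linear map $C(\mathcal X)\to C(\mathcal X)$. For a regular $R$, let $R_x$ be the signed measure representing $f\mapsto R(f)(x)$, with total variation norm $\|R_x\|$. An operator is *positive* if it maps nonnegative functions to nonnegative functions.

**Theorem 7.** *Let $A$ be regular and contrastively local. Then its components $R_U$ are regular, and*
$$\|A\|=\sup_{x\in\mathcal X}\sum_{U\subseteq[d]}\|R_{U,x}\|.$$
*Moreover, $A$ is positive if and only if every $R_U$ is positive.*

Although (2) is an alternating sum of exponential length, the components thus depend on the method with Lipschitz constant one. For two simple RBAMs with regular normalized imputation schemes, we obtain
$$\|m_S-\tilde m_S\|=\sup_x\sum_U\big\|c^S_UQ_{U,x}-\tilde c^S_U\tilde Q_{U,x}\big\|\ \ge\ \sum_U|c^S_U-\tilde c^S_U|.$$

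### 5.3 Necessary and Sufficient Conditions for Functional Null

We return to a general admissible space. Because the components are unique, an axiom on the method can be checked one component at a time.

**Proposition 8.** *A contrastively local method satisfies Functional Null if and only if every $m_S$ is centered and, for all $i\in S$ and $U\subseteq[d]\setminus i$,*
$$R^S_{U\cup i}(f)(x)=-R^S_U(f[x_i])(x).\tag{3}$$

We say that coefficients are of *marginal contribution (MC) form* if $c^S_{U\cup i}=-c^S_U$ for all $i\in S\setminus U$. They have *full support* if, for every $i$ and $U$, some $S\ni i$ has $c^S_U\ne0$. The Shapley and Banzhaf values, their interaction indices, and the Shapley-Taylor index have both properties.

**Theorem 9.** *Let $m$ be a simple RBAM whose coefficients have full support.*

*(a) Suppose that its removal operators form a normalized imputation scheme, linear or not. Then $m$ satisfies Functional Null if and only if its coefficients are of MC form and the scheme is marginal.*

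*(b) Suppose that $\mathcal X$ is a compact box, $\mathcal F=C(\mathcal X)$, and the coefficients are of MC form. Let the $Q_U$ be any linear positive removal operators with $Q_U(1)=1$. Then $m$ satisfies Functional Null if and only if there is a probability measure $\mu$ such that*
$$Q_U(f)(x)=\int f(x_U,z_{\overline U})\,d\mu(z)\qquad\text{for all }U,f,x.$$

Gevaert and Saeys prove that an MC method with a minimal decomposition satisfies Functional Null. Theorem 9 supplies a converse and identifies the decomposition. Part (b) does not assume imputation: the axiom itself forces the retained features to stay fixed.

When the axiom fails, the size of the failure can be computed exactly.

**Corollary 10.** *In the setting of Section 5.2, let $m_i=\sum_{U\not\ni i}\beta_U(Q_{U\cup i}-Q_U)$ for a regular imputation scheme. The supremum of $\|m_i(f)\|_\infty$ over all $f$ that are independent of variable $i$ and satisfy $\|f\|_\infty\le1$ equals*
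$$\sup_x\sum_{U\not\ni i}|\beta_U|\,\big\|(Q_{U\cup i,x}-Q_{U,x})^{-i}\big\|,$$
*where $\nu^{-i}$ is the marginal of $\nu$ on the coordinates other than $i$.*

### 5.4 Taxonomy by Functional Axioms

Let $w_u=u!\,(d-u-1)!/d!$. The *Shapley method* of an imputation scheme is
$$m_i=\sum_{U\subseteq[d]\setminus i}w_{|U|}(Q_{U\cup i}-Q_U).\tag{4}$$

**Theorem 11.** *A feature attribution method with centered $m_i$ satisfies Functional Efficiency, Comparative Locality and Reciprocity if and only if it is the Shapley method of a centered imputation scheme. This scheme is unique. The method also satisfies Functional Null if and only if*
$$m_i(f)(x)=\sum_{U\subseteq[d]\setminus i}w_{|U|}\big(\rho(f[x_{U\cup i}])-\rho(f[x_U])\big),$$
*where $\rho$ is the functional in the Efficiency axiom.*

Three axioms thus describe all imputation-based variants of SHAP. With the fourth, the base value $\rho$ is the only remaining choice. Linearity, continuity and Contrastive Locality are not assumed.

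If we ask for monotonicity instead of the two pairwise axioms, we obtain a class in which the order of the features can depend on the imputed values.

**Definition 12 (Adaptive Random-Order Method).** Let $\mu$ be a probability measure on a compact box $\mathcal X$. For $U\ne[d]$ and $z\in\mathcal X$, let $(p_i(U,z))_{i\notin U}$ be a probability vector that is Borel in $z$ on each slice $H_U(x)$. To explain $f$ at $x$, draw $Y\sim\mu$, set $U=\emptyset$, and repeat the following until $U=[d]$:

1. Choose $i\notin U$ with probability $p_i(U,Y)$.
2. Replace $Y_i$ by $x_i$, credit the change in $f(Y)$ to $i$, and add $i$ to $U$.

The **adaptive random-order method** assigns to each feature its expected credit.

**Theorem 13.** *In the setting of Section 5.2, let $m$ be a feature attribution method with regular $m_i$. Then $m$ satisfies Contrastive Locality, Functional Efficiency and Functional Monotonicity if and only if it is an adaptive random-order method. The measure $\mu$ is unique.*

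This is a functional counterpart of Weber's theorem, in which the reference distribution is part of the conclusion.

### 5.5 Examples

**Data-dependent imputation.** On the bounded Borel functions, suppose that removed features are drawn from a distribution that varies with the retained values. By Theorem 9(a), the Shapley and Banzhaf values then give nonzero attribution to an unused feature of some model. This applies to conditional, causal and learned generative imputation alike.

**Median imputation.** On the same space, let $\rho(f)$ be the lower median of $f(Y)$ for $Y\sim\mu$. The Shapley method of this marginal scheme satisfies all four axioms of Theorem 11, although it is in general nonlinear.

**An adaptive order.** Let $\mu$ be uniform on $[0,1]^2$ and $p_1(\emptyset,z)=z_1$. The components $R^1_\emptyset$ and $R^2_\emptyset$ have densities $-z_1$ and $-(1-z_1)$, which are not proportional. This method has an expansion (1), but by Theorem 6(c) no single normalized imputation scheme generates it.

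**Integrated gradients.** Consider the method of Sundararajan et al. (2017) on $[0,1]^2$ with baseline $0$. The model $f(z)=z_1(1-z_1)z_2$ vanishes on $H_1(0)\cup H_1(1)$. Its attribution to feature 2 is $1/6$ at $(1,1)$ and $0$ at $(0,1)$, so Contrastive Locality fails. No choice of imputation scheme, pointwise behaviour mapping and coefficients reproduces this method.

## 6. Conclusions & Future Work

We have characterized the attribution methods that are sums of imputation terms by a single functional axiom, and shown that the terms can be recovered from the explanations. For imputation-based methods, this adds a converse and a uniqueness statement to the RBAM Representation Theorem. It also gives exact conditions for Functional Null and a taxonomy that does not presuppose a game.

Our results do not classify behaviour mappings that are neither pointwise nor global. Proposition 2 shows that any such classification must restrict them in some way. We have also not given exact conditions for the Functional Dummy, Symmetry and Anonymity axioms of Gevaert and Saeys. Finally, it would be useful to know how many explanations are needed to test Contrastive Locality approximately.

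## Appendix A. Proofs of Theorems and Propositions

An *$(i,a,b)$-cutoff* of $f$ is a function in $\mathcal F$ that equals $f$ on $H_i(a)$ and vanishes on $H_i(b)$.

**Lemma 14.** *Let $a,b,c\in\mathcal X_i$ be distinct, $f,f'\in\mathcal F$ and $H\subseteq\mathcal X$.*

1. *Some function in $\mathcal F$ equals $f$ on $H_i(a)$ and vanishes on $H_i(b)\cup H_i(c)$. Some function in $\mathcal F$ vanishes on $H_i(a)$ and equals $f$ on $H_i(b)\cup H_i(c)$.*
2. *If $f=f'$ on $H$, then $f$ and $f'$ have $(i,a,b)$-cutoffs that agree on $H$.*
3. *A functional carried by $H\cup H_i(a)$ and by $H\cup H_i(b)$ is carried by $H$.*
4. *A functional carried by $H_U(x)$ and by $H_V(x)$ is carried by $H_{U\cup V}(x)$.*

**Proof.** For item 1, apply (A2) with $(a,b)$ and then with $(a,c)$. Subtracting the result from $f$ gives the second function.

For items 2 and 3, let $f=f'$ on $H$. By (A2), $f'-f$ has an $(i,a,b)$-cutoff $h$ that vanishes on $H$. If $g$ is a cutoff of $f$, then $g+h$ is a cutoff of $f'$, which proves item 2. Moreover, $f+h$ equals $f'$ on $H\cup H_i(a)$ and equals $f$ on $H\cup H_i(b)$. A functional $\lambda$ as in item 3 therefore satisfies $\lambda(f')=\lambda(f+h)=\lambda(f)$.

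For item 4, we have $\lambda(f)=\lambda(f[x_U])=\lambda(f[x_U][x_V])=\lambda(f[x_{U\cup V}])$. The last argument is determined by the restriction of $f$ to $H_{U\cup V}(x)$. ∎

We say that an operator $A$ *keeps $i$* if $f\mapsto A(f)(x)$ is carried by $H_i(x_i)$ for every $x$. It *removes $i$* if $A(f)$ is independent of variable $i$ for every $f$. Either property implies contrastive locality in $i$. All three properties are preserved by linear combinations of operators.

**Lemma 15.** *Let $A$ be centered and contrastively local, and let $i\in[d]$. Then $A=A'+A''$, where $A'$ keeps $i$, $A''$ removes $i$, and both are centered and contrastively local. If $A$ keeps some $j\ne i$, so do $A'$ and $A''$. If $A$ removes some $j\neq i$, so do $A'$ and $A''$.*

**Proof.** Fix $x_{-i}$ and write $\lambda_a(f)=A(f)(a,x_{-i})$. For $a\neq b$, define
$$\kappa_{ab}(f)=\lambda_a(g)-\lambda_b(g),$$
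where $g$ is an $(i,a,b)$-cutoff of $f$. By contrastive locality in $i$, the value does not depend on the choice of $g$. It follows that $\kappa_{ab}$ is carried by $H_i(a)$ and that $\kappa_{ab}(0)=0$.

The value does not depend on $b$ either. Given a third element $c$, use Lemma 14(1) to choose $g$ equal to $f$ on $H_i(a)$ and zero on $H_i(b)\cup H_i(c)$. Then $\lambda_b(g)-\lambda_c(g)=\lambda_b(0)-\lambda_c(0)=0$, so $\kappa_{ab}(f)=\kappa_{ac}(f)$. We write $\kappa_a(f)$ for the common value.

Next, take distinct $a,b,c$, and choose $g$ equal to $f$ on $H_i(a)\cup H_i(b)$ and zero on $H_i(c)$. Then
$$\lambda_a(f)-\lambda_b(f)=\big(\lambda_a(g)-\lambda_c(g)\big)-\big(\lambda_b(g)-\lambda_c(g)\big)=\kappa_a(f)-\kappa_b(f).$$
Define $A'(f)(a,x_{-i})=\kappa_a(f)$ and $A''=A-A'$. Both operators are centered, $A'$ keeps $i$, and the last identity shows that $A''$ removes $i$.

Now let $j\neq i$. By construction,
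$$A'(f)(x)=A(g)(x)-A(g)(b,x_{-i})\tag{5}$$
for any $b\ne x_i$ and any $(i,x_i,b)$-cutoff $g$ of $f$. The same $b$ and $g$ can be used at all points with the same $i$-th coordinate. Hence $A'$ removes $j$ if $A$ does.

Suppose that $f=f'$ on $H=H_j(s)\cup H_j(t)$. By Lemma 14(2), we can choose cutoffs $g,g'$ that agree on $H$. Applying contrastive locality of $A$ in $j$ to each term of (5) shows that $A'$ is contrastively local in $j$. The same argument with $H=H_j(x_j)$ shows that $A'$ keeps $j$ if $A$ does. These properties pass to $A''=A-A'$. ∎

**Proof of Theorem 6.** (a) A $U$-operator keeps each $i\in U$ and removes each $i\notin U$. Hence (1) implies contrastive locality.

Conversely, let $A=m_S-m_S(0)$, which is centered and contrastively local. Apply Lemma 15 to $A$ with $i=1$, then to both parts with $i=2$, and so on. This gives $A=\sum_UR_U$, where $R_U$ is centered, keeps every $i\in U$ and removes every $i\notin U$. Thus $R_U(f)(x)$ depends on $x$ only through $x_U$. By Lemma 14(4), it is carried by $H_U(x)$. So $R_U$ is a $U$-operator.

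(b) Applying (A2) with $(j,x_j,b_j)$ for each $j\in V$ in turn produces a function $g_V$. Let $A=\sum_UR_U$ be any expansion into centered $U$-operators.

If $U\not\supseteq V$, then $R_U(g_V)$ is independent of a variable in $V$, so $D^b_VR_U(g_V)=0$. Suppose that $U\supseteq V$. For $\emptyset\ne W\subseteq V$, the function $g_V$ vanishes on $H_U(b_W,x_{\overline W})$, so $R_U(g_V)(b_W,x_{\overline W})=0$. For $W=\emptyset$, we have $R_U(g_V)(x)=R_U(f)(x)$. Therefore
$$D^b_VA(g_V)(x)=\sum_{U\supseteq V}R_U(f)(x).$$
Möbius inversion over supersets gives (2). The right side of (2) involves only $m$, which proves uniqueness.

(c) Suppose that $m_S=\sum_U\tilde c^S_UQ_U$ for a normalized imputation scheme. Then $m_S$ is centered, and by (a) and (b) it is contrastively local with $R^S_U=\tilde c^S_UQ_U$. Evaluating at $f=1$ gives $R^S_U(1)=\tilde c^S_U$. The three conditions and the uniqueness statement follow.

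Conversely, assume the conditions. Put $Q_U=R^S_U/c^S_U$ if some $c^S_U$ is nonzero. Otherwise put $Q_U(f)(x)=f(x_U,y_{\overline U})$ for a fixed $y$. This is a normalized imputation scheme with $R^S_U=c^S_UQ_U$ for all $S$ and $U$. ∎

Parts (a) and (b) were proved for one operator at a time, and we also use them in that form.

**Proof of Theorem 7.** Fix $b$. On the relatively open set where $x_j\ne b_j$ for all $j$, we may use
$$g_V(z)=f(z)\prod_{j\in V}\frac{z_j-b_j}{x_j-b_j}$$
in (2). By linearity, the denominators factor out of $A$. Hence $R_U(f)(x)$ is a bounded linear functional of $f$ and is continuous in $x$ on this set. These sets cover $\mathcal X$ as $b$ varies, so $R_U(f)$ is continuous. By the uniform boundedness principle, $R_U$ is regular. Since $R_U$ is a $U$-operator, the measure $R_{U,x}$ depends only on $x_U$ and is concentrated on $H_U(x)$.

For continuous $\varphi\ge0$, the function
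$$x\mapsto\int\varphi\,d|R_{U,x}|=\sup\{R_U(f)(x): f\in C(\mathcal X),\ |f|\le\varphi\}$$
is lower semicontinuous. In particular, $x\mapsto\|R_{U,x}\|$ is lower semicontinuous, and $x\mapsto|R_{U,x}|$ is a Borel kernel by the monotone class theorem. For $j\notin U$, the set
$$N_{U,j}=\{x:|R_{U,x}|(H_j(x_j))>0\}$$
is therefore Borel. Along a line in direction $j$, the finite measure $|R_{U,x}|$ is fixed and the slices $H_j(x_j)$ are disjoint. The line thus meets $N_{U,j}$ in a countable set. By Fubini's theorem, $N_{U,j}$ has Lebesgue measure zero. The complement $G$ of the union of these sets is consequently dense.

For $x\in G$, the measure $R_{U,x}$ is concentrated on
$$E_U(x)=\{z: z_j=x_j\iff j\in U\}.$$
These sets partition $\mathcal X$, so $R_{U,x}$ is the restriction of $A_x$ to $E_U(x)$. Hence $\sum_U\|R_{U,x}\|=\|A_x\|\le\|A\|$ on $G$. Lower semicontinuity extends the bound to all $x$. The triangle inequality gives the reverse bound.

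If $A$ is positive, its restrictions $R_{U,x}$ are nonnegative for $x\in G$. For $f\ge0$, the continuous function $R_U(f)$ is then nonnegative on a dense set, and hence everywhere. The converse is immediate. ∎

**Proof of Proposition 8.** Suppose that $m_S$ is centered and (3) holds. If $f$ is independent of variable $i\in S$, then $f[x_i]=f$, and the terms of (1) cancel in pairs.

Conversely, Functional Null gives $m_S(0)=0$. Fix $i\in S$ and $a\in\mathcal X_i$, and write $f^a(z)=f(a,z_{-i})$. For $U\not\ni i$, define
$$B_U(f)(x)=R^S_U(f^a)(a,x_{-i})+R^S_{U\cup i}(f^a)(a,x_{-i}).\tag{6}$$
This depends on $x$ only through $x_U$. If $f=g$ on $H_U(x)$, then $f^a=g^a$ on $H_U(x)$. So $B_U$ is a centered $U$-operator. Moreover,
$$\sum_{U\not\ni i}B_U(f)(x)=m_S(f^a)(a,x_{-i})=0.$$
By uniqueness, every $B_U$ is zero. Now take $a=x_i$. Since $f^a=f$ on $H_{U\cup i}(x)$, equation (6) gives (3). ∎

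**Proof of Theorem 9.** (a) The components are $c^S_UQ_U$, so (3) reads
$$c^S_{U\cup i}\,Q_{U\cup i}(f)(x)=-c^S_U\,Q_U(f[x_i])(x).$$
This holds for MC coefficients and a marginal scheme. Conversely, suppose that it holds. Taking $f=1$ gives the MC form. Full support then gives $Q_{U\cup i}(f)(x)=Q_U(f[x_i])(x)$ for all $i\notin U$. By induction on $|U|$, we obtain $Q_U(f)(x)=Q_\emptyset(f[x_U])$.

(b) Sufficiency follows from (a). For necessity, the Riesz representation theorem gives probability measures $K_U(x_U)$ on $\mathcal X$ with $Q_U(f)(x)=\int f\,dK_U(x_U)$. We claim that $K_U(x_U)$ is concentrated on $H_U(x)$. The $Q_U$ then form a normalized imputation scheme, and (a) gives the result with $\mu=K_\emptyset$.

The claim is trivial for $U=[d]$ and for $U=\emptyset$. Take any other $U$, and assume by downward induction that the claim holds for its strict supersets. Choose $i\notin U$ and $S\ni i$ with $c^S_U\ne0$. Fix $x$, and choose $b$ with $b_j\ne x_j$ for $j\in U$. Let
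$$f(z)=\prod_{j\in U}h_j(z_j),$$
where $h_j$ is continuous, $h_j(x_j)=1$, $h_j(b_j)=-1$, and $|h_j|<1$ elsewhere. Then $D^b_Uf(x)=2^{|U|}$, and $m_S(f)=0$ by Functional Null.

If $V\not\supseteq U$, then $D^b_UQ_V(f)=0$. If $V\supsetneq U$, then $Q_V(f)=f$ by the induction hypothesis. The MC form gives $\sum_{V\supseteq U}c^S_V=0$, by pairing the sets that differ in $i$. Hence
$$0=D^b_Um_S(f)(x)=c^S_U\big(D^b_UQ_U(f)(x)-2^{|U|}\big).$$
The mixed difference has $2^{|U|}$ terms, each of absolute value at most one, so each term equals one. In particular, $Q_U(f)(x)=1$. Thus $K_U(x_U)$ is concentrated on $\{f=1\}$, where $z_j\in\{x_j,b_j\}$ for all $j\in U$. Repeating the argument with $b'_j\notin\{x_j,b_j\}$ and intersecting the two sets proves the claim. ∎

**Proof of Corollary 10.** For fixed $a$, the operator $B^a(f)(x)=m_i(f^a)(a,x_{-i})$ is regular, and its components are given by (6) with $S=\{i\}$. At a point with $x_i=a$, the measure of the component indexed by $U$ is the product of the point mass at $a$ and $\beta_U(Q_{U\cup i,x}-Q_{U,x})^{-i}$. As $f$ ranges over the unit ball, $f^a$ ranges over the functions in the unit ball that are independent of variable $i$. The required supremum is therefore $\sup_a\|B^a\|$, and Theorem 7 gives the formula. ∎

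**Proof of Theorem 11.** For the method (4), we have $\sum_im_i=I-Q_\emptyset$ and
$$m_i-m_j=\sum_{U\subseteq[d]\setminus\{i,j\}}(w_{|U|}+w_{|U|+1})(Q_{U\cup i}-Q_{U\cup j}).$$
Each operator $Q$ on the right keeps one of $i,j$ and removes the other. The three axioms follow. We prove the converse in three steps.

*Step 1: the method is contrastively local.* Fix $j\neq k$, a point $x$ and $a,b\in\mathcal X_k$. Put $B=m_k-m_j$ and
$$\lambda(f)=B(f)(a,x_{-k})-B(f)(b,x_{-k}).$$
By Reciprocity, $\lambda$ does not change when $x_j$ changes. By Comparative Locality, it is therefore carried by $H_k(a)\cup H_k(b)\cup H_j(t)$ for every $t\in\mathcal X_j$. Lemma 14(3) shows that $m_k-m_j$ is contrastively local in $k$. The same holds for $\sum_jm_j=I-\rho$. Since
$$d\,m_k=\sum_jm_j+\sum_{j\neq k}(m_k-m_j),$$
it holds for $m_k$, and then for every $m_j$. As $k$ was arbitrary, $m$ has components $R^i_U$.

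*Step 2: $R^i_U$ depends on $i$ only through whether $i\in U$.* Let $i\ne j$ and $B=m_i-m_j$, with components $B_U=R^i_U-R^j_U$. By Reciprocity, $D^b_VB(g)=0$ for all $g$ whenever $V\supseteq\{i,j\}$. Formula (2) gives $B_U=0$ for $U\supseteq\{i,j\}$.

Let $N$ be the sum of the $B_U$ with $i,j\notin U$. At a point $x$, the operator $B$ and all of its other components are carried by $H_i(x_i)\cup H_j(x_j)$, so $N$ is too. Since $N$ removes $i$ and $j$, the functional $f\mapsto N(f)(x)$ is carried by $H_i(s)\cup H_j(t)$ for all $s,t$. Applying Lemma 14(3) in $j$ and then in $i$ shows that it is carried by the empty set. Hence $N(f)=N(0)=0$. By uniqueness, $B_U=0$ whenever $i,j\notin U$.

*Step 3: the scheme.* Write $R^i_U=R^+_U$ for $i\in U$ and $R^i_U=R^-_U$ for $i\notin U$. Comparing components in $\sum_im_i=I-\rho$ gives $R^+_{[d]}=I/d$, $R^-_\emptyset=-\rho/d$, and
$$|U|\,R^+_U+(d-|U|)\,R^-_U=0\qquad(\emptyset\ne U\ne[d]).$$
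Put $Q_\emptyset=\rho$ and $Q_U=R^+_U/w_{|U|-1}$ for $U\ne\emptyset$. We have $w_0=w_{d-1}=1/d$ and $u\,w_{u-1}=(d-u)w_u$. Hence $Q_{[d]}=I$ and $R^-_U=-w_{|U|}Q_U$ for $U\neq[d]$. This proves (4).

The weights are nonzero, so uniqueness of the components gives uniqueness of the scheme. Finally, (3) reads $Q_{U\cup i}(f)(x)=Q_U(f[x_i])(x)$. This holds for all $i\notin U$ if and only if $Q_U(f)(x)=\rho(f[x_U])$ for all $U$. Thus Functional Null implies the displayed formula, and that formula clearly satisfies Functional Null. ∎

**Proof of Theorem 13.** Consider an adaptive random-order method. Its credits telescope, so it is efficient with $\rho(f)=\int f\,d\mu$. This also shows that $\mu$ is unique. If $f[x_i]\ge f$, every credit to $i$ is nonnegative, which gives Monotonicity.

For $i\notin U$, let $\nu^i_{U,x}(E)$ be the probability that the process reaches the set $U$ with $Y\in E$ and chooses $i$ next. This measure depends on $x$ only through $x_U$ and is concentrated on $H_U(x)$. We have
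$$m_i(f)(x)=\sum_{U\not\ni i}\int(f[x_i]-f)\,d\nu^i_{U,x}.\tag{7}$$
Each summand is the difference of a $(U\cup i)$-operator and a $U$-operator. So the method is contrastively local.

Conversely, assume the three axioms. If $f$ is independent of variable $i$, applying Monotonicity to $f$ and $-f$ gives $m_i(f)=0$. So Functional Null holds. For $i\notin U$, put $\nu^i_U=-R^i_U$, which is regular by Theorem 7. Proposition 8 then gives (7) with these signed measures.

We show that they are nonnegative. The operator $\Lambda=\sum_{U\not\ni i}\nu^i_U$ removes $i$. Let $h\geq0$ vanish on $H_i(a)$. At any $x$ with $x_i=a$, equation (7) and Monotonicity give
$$\Lambda(h)(x)=m_i(-h)(x)\ge0.$$
Since $\Lambda$ removes $i$, we have $\Lambda(h)\geq0$ everywhere. If $\mathcal X_i=[a,b]$, every continuous $h\ge0$ is the sum of two such functions:
$$h(z)=h(z)\frac{z_i-a}{b-a}+h(z)\frac{b-z_i}{b-a}.$$
So $\Lambda$ is positive, and by Theorem 7 all $\nu^i_{U,x}$ are nonnegative.

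For $U\ne[d]$, let $\sigma_{U,x}=\sum_{i\notin U}\nu^i_{U,x}$. Comparing components in $\sum_im_i=I-\rho$ and using (3), we find that $\sigma_\emptyset$ represents $\rho$ and that
$$\int f\,d\sigma_{U,x}=\sum_{i\in U}\int f[x_i]\,d\nu^i_{U\setminus i,x}\qquad(\emptyset\ne U\ne[d]).\tag{8}$$
Functional Null gives $\rho(1)=1$, so $\mu=\sigma_\emptyset$ is a probability measure.

On each slice $H_U(x)$, let $p_i(U,\cdot)$ be Borel versions of the densities $d\nu^i_{U,x}/d\sigma_{U,x}$, chosen to be nonnegative and to sum to one. This defines $p_i(U,\cdot)$ on $\mathcal X$, because these slices partition $\mathcal X$ and the measures depend only on $x_U$.

Run the process of Definition 12 with $\mu$ and $p$. We claim that it reaches $U\neq[d]$ with $Y\in E$ with probability $\sigma_{U,x}(E)$. This holds for $U=\emptyset$. Whenever it holds for $U$, the probability of also choosing $i$ next is $\nu^i_{U,x}(E)$, by the definition of $p_i$. Equation (8) then proves the claim by induction on $|U|$. The expected credit to $i$ is therefore the right side of (7), which equals $m_i(f)(x)$. ∎
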